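# Gradient Coding in Bits: The Cost of Carries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A gradient code with computation load $d=s+m$ tolerates $s$ stragglers and divides the dimension of each message by $m$. This paper asks whether it also divides the number of bits by $m$, when the partial gradients are quantized to $q$ levels and the master needs their exact sum. It does not. Write the cost per worker and coordinate as $(\log q+\Delta)/m$ bits. We show that the least overhead, over all system sizes, data placements and nonlinear codes, is $\Delta=\frac12\log\big(1+m/\log(qm)\big)+O(1)$. The placement, which has no effect on the dimension, now matters. The overhead is about $\log d$ for fractional repetition and about $\log m$ for the cyclic placement. For large $d$, a few holes in the cyclic windows reduce it to $\frac12\log m+O(1)$.

## I. Introduction

Gradient coding [2] replicates data so that a master can add up $n$ partial gradients without waiting for the slowest $s$ of its $n$ workers. Ye and Abbe [1] showed that further replication shortens the messages. If each worker holds $d=s+m$ data subsets, then $l/m$ real numbers per worker suffice for gradients of dimension $l$, and no linear code does better. They also remarked that their method can be combined with gradient quantization [4], [5].

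This paper determines how well the two combine. Suppose that every coordinate of every partial gradient lies in $\{0,\dots,q-1\}$. One would hope to send $(\log q)/m$ bits per coordinate. That rate suffices for the sum modulo $q$, but the master needs the integer sum, including the carries. We write the required rate as $(\log q+\Delta)/m$ and call $\Delta$ the *overhead*. Running the code of [1] modulo a number larger than every possible sum gives $\Delta\approx\log n$. Fractional repetition with an MDS code [10] gives $\Delta\approx\log d$. We show that the optimum, as a function of $m$ and $q$, is

$$
\Delta=\frac12\log\Big(1+\frac{m}{\log(qm)}\Big)+O(1). \tag{1}
$$

Thus $b$-bit quantization and gradient coding can be combined with bounded overhead if and only if $m=O(b)$. For one-bit gradients, the best reduction factor is $(2+o(1))\,m/\log m$.

The scheme has three steps.

1. For each data subset we define an estimate of the sum that can be computed without that subset. Its error is $O(qw)$ per coordinate in root mean square, for a parameter $w$. All the estimates together have a description of $O(1/w^2)$ bits per subset and coordinate. Both bounds hold for every input.
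2. We choose a placement on which the stragglers can obstruct only one small block of subsets. The master then always obtains one of the estimates, and the polynomial code of [1] only has to resolve its error.
3. We make the polynomials of that code sparse. Its codewords then lie in a small subspace, so the descriptions of the estimates can be added onto them without lengthening the messages.

### A. Related literature

Jahani-Nezhad and Maddah-Ali [3] extended [1] to arbitrary placements. They found that the optimal dimension depends only on the smallest replication number. Our results show that this is false for bits.

Compression has been combined with gradient coding through one-bit messages [6], error feedback [7], bit allocation [8] and binary encoding matrices [9]. These works compress the coded messages and accept an error in the sum. Here quantization comes first and aggregation is exact. Our converse does not apply if partial sums may be rounded again.

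The arithmetic sum is a standard example in network function computation, where sharp results concern networks with very few sources [11]–[13].

The closest work in technique is that of Lecomte, Ramakrishnan and Tan [14]. They proved that $\Omega(\frac nd\log d)$ Boolean functions of $d$ variables each are needed to determine the Hamming weight of $n$ bits. Our converse follows their outline. Appendix B explains the differences and also finds the sharp constant in their Hamming weight bound.

The constructions borrow four ideas:

- linear hashing of sums, from Körner and Marton [15];
- random signed sums, as in [16];
- the local-lemma derandomization of auctions of Ben-Zwi, Newman and Wolfovitz [17], which builds on [18];
- the sparsity of subspace polynomials, used for Reed–Solomon codes in [19].

## II. Problem formulation and main results

There are $n$ workers and $n$ data subsets. A *placement* $\mathcal P$ gives at most $d$ subsets to each worker. It is *regular* if every subset is held by exactly $d$ workers. Throughout, $1\le m\le d\le n$, $s=d-m$, $q\ge2$, and logarithms are to base 2. Subset $j$ has partial gradient $g_j\in\{0,\dots,q-1\}^l$, and $g=\sum_jg_j\in\mathbb Z^l$.

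**Definition 1.** A rate $R$ is *achievable* for $\mathcal P$ if, for some $l$, there are functions $f_1,\dots,f_n$ such that:

1. $f_i$ depends only on the partial gradients held by worker $i$;
2. $f_i$ takes at most $2^{Rl}$ values;
3. for every input, any $n-s$ of the values $f_i$ determine $g$.

Let $R(\mathcal P)$ be the infimum of the achievable rates, and let $\Delta(\mathcal P)=mR(\mathcal P)-\log q$.

We use the abbreviation
$$\mu=\frac{m}{\log(qm)}.$$

**Theorem 1.** *For all $n$ and $d$, every placement satisfies*
$$\Delta(\mathcal P)\ge\tfrac12\log(1+\mu)-3 .$$
*For every $m$ and $q$, there are regular placements with arbitrarily large $n$ and $d$ such that*
$$\Delta(\mathcal P)\le\tfrac12\log(1+\mu)+13 .$$

Achievability is proved in Section III and the converse in Appendix A. The placements in Theorem 1 are very large. At the price of an additive $\frac12\log\log(qm)$, a polynomial load suffices.

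**Theorem 2.** *There is an absolute constant $C$ such that, whenever $n\ge2d$ and $d\ge(2m\log q)^C$, some regular placement satisfies*
$$\Delta(\mathcal P)\le\tfrac12\log m+12 .$$

The proof is in Section IV. Throughout this range, the optimal rate is therefore $(1+o(1))\log(q\sqrt m)/m$ as $qm\to\infty$.

In the *cyclic* placement, used in [1], worker $i$ holds subsets $i,\dots,i+d-1$ modulo $n$. To leading order in $m$, its overhead is twice the optimum.

**Theorem 3.** *For $n\ge2d$, the cyclic placement satisfies*
$$\log(1+\mu)-3\le\Delta\le\log m+2\log\log(qm)+22 .$$

This is proved in Section V. Together, Theorems 1 and 3 show that the optimal rate is $\Theta(\log(qm)/m)$ for all $n\ge2d$ and all $s\ge0$.

**Remark 1.** In fractional repetition, groups of $d$ workers share the same $d$ subsets. Any $m$ workers of a group must identify the group's sum, and an MDS code lets them do so. Hence $mR=\log(d(q-1)+1)$, and the overhead is unbounded in $s$.

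**Remark 2.** Our schemes are existence results, and we claim no efficient decoder. For small $s$, the theorems only place the coefficient of $\log m$ between $\frac12$ and $1$.

## III. Coding scheme

Given a set $\mathcal F$ of $n-s$ surviving workers, call two inputs *confusable* if they produce the same messages on $\mathcal F$. Primes denote quantities belonging to the second input. A scheme is correct if confusable inputs always have $g=g'$.

We use one counting bound repeatedly. A Euclidean ball of radius $r\sqrt l$ contains at most
$$\big(\sqrt{2\pi e}\,(r+\tfrac12)\big)^l \tag{2}$$
points of $\mathbb Z^l$, as one sees by centering a unit cube at each point and comparing volumes. In particular, for an integer $w\ge1$,
$$\mathcal E_w=\{v\in\mathbb Z^l:\|v\|_2\le10qw\sqrt l\}\quad\text{satisfies}\quad|\mathcal E_w|\le(43qw)^l. \tag{3}$$

### A. The polynomial code

We recall the code of [1], [3] and precede it by a linear hash. Fix a regular placement, a finite field $\mathbb F$, distinct points $\theta_1,\dots,\theta_n\in\mathbb F$, and a matrix $M\in\mathbb F^{mL\times l}$. Integer vectors are mapped to $\mathbb F^l$ by reduction. Put
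$$\pi_j(x)=\prod_{i:\ \text{worker } i\text{ lacks subset }j}(x-\theta_i).$$
This polynomial is monic of degree $n-d$.

For a polynomial of degree less than $n-s$ with coefficients in $\mathbb F^L$, let $\operatorname{top}(\cdot)\in\mathbb F^{mL}$ list the coefficients of $x^{n-d},\dots,x^{n-s-1}$. The map $r\mapsto\operatorname{top}(\pi_jr)$ is unitriangular on polynomials of degree less than $m$. So there is a unique such polynomial $r_j$ with $\operatorname{top}(\pi_jr_j)=Mg_j$. Define
$$\Phi=\sum_j\pi_jr_j,\qquad\text{so that}\qquad\deg\Phi<n-s,\quad\operatorname{top}(\Phi)=Mg. \tag{4}$$
Worker $i$ can compute $\Phi(\theta_i)$, and any $n-s$ of these values determine $Mg$.

**Lemma 1.** *Fix a regular placement and a finite nonempty set $\mathcal E\subset\mathbb Z^l$. There is an encoding with $\frac1m\log|\mathcal E|+O_{n,q}(1)$ bits per worker under which confusable inputs with $g-g'\in\mathcal E$ have $g=g'$. The same holds for the sum over any subfamily of the subsets, and then workers holding none of them send nothing.*

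*Proof.* Take a prime field with more than $nq$ elements, and the least $L$ with $|\mathbb F|^{mL}>|\mathcal E|$. A nonzero difference of two sums is nonzero over $\mathbb F$. A uniformly random $M$ annihilates it with probability $|\mathbb F|^{-mL}$. Hence some $M$ annihilates no such difference in $\mathcal E$. Let worker $i$ send $\Phi(\theta_i)$. For a subfamily, restrict the sum in (4). ∎

### B. Leave-one-out estimates

**Lemma 2.** *For integers $w\ge1$ and $q\ge2$ there is an integer $G_0\le(2w\log q)^{C_0}$, with $C_0$ absolute, such that the following holds for all $G\ge G_0$ and all sufficiently large $l$. For a block $y_1,\dots,y_G\in\{0,\dots,q-1\}^l$, put $c_0=\sum_jy_j$. There are $\mathbb Z^l$-valued functions $c_1,\dots,c_G$ of the block such that:*

1. *$c_j$ does not depend on $y_j$;*
2. *$\|c_j-c_0\|_2\le5qw\sqrt l$ and $\|c_j-c_0\|_\infty\le2qw^2$;*
3. *the* descriptor *$\delta=(c_0,c_1,\dots,c_G)$ takes at most $2^{32Gl/w^2}$ values.*

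*Proof.* Let $P=w^2$. Split the block into $N=\lceil G/P\rceil$ groups of size $P$, padding with zero vectors.

*Types and seeds.* The *type* $\tau$ of a group is its matrix of inner products $\langle y_j,y_{j'}\rangle/(q^2l)$, with each entry rounded to a nearest multiple of $1/P$. At most $K=(P+1)^{P^2}$ types occur, and we consider only those.

For $\sigma\in\{\pm1\}^P$, let $V(\sigma)=\sum_j\sigma_jy_j$, where the sum is over the group. Then $\|V(\sigma)\|_2^2/(q^2l)$ is within $P/2$ of $\sigma^T\tau\sigma$. Call $\sigma$ *good* for $\tau$ if $\sigma^T\tau\sigma\le3P$. A good $\sigma$ satisfies
$$\|V(\sigma)\|_2\le2qw\sqrt l. \tag{5}$$
For uniform $\sigma$ we have $\mathbb E\|V(\sigma)\|_2^2\le Pq^2l$. By Markov's inequality, $\sigma$ is good with probability at least $3/5$.

A *seed* is a list $\omega=(\sigma^1,\dots,\sigma^P)$ of sign vectors. Let $T(\tau,\omega)$ be the position of its first good vector, or $P$ if there is none. For a uniform seed, $\mathbb ET<2$.

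*Choosing the seeds.* For each group $h$ and each tuple $\tau_{-h}$ of types of the other groups, draw an independent uniform seed $\omega(h,\tau_{-h})$. For a fixed tuple $(\tau_1,\dots,\tau_N)$, Hoeffding's inequality shows that
$$\sum_{h=1}^NT\big(\tau_h,\omega(h,\tau_{-h})\big)\le3N \tag{6}$$
fails with probability at most $\exp(-2N/P^2)$.

Each failure event involves $N$ seeds, and each seed is involved in at most $K$ events. So each event is mutually independent of all but at most $NK-1$ of the others. By the symmetric Lovász local lemma, all the events can be avoided if $eNK\exp(-2N/P^2)\le1$. This holds once $N$ exceeds a constant times $P^5$. Fix seeds for which (6) always holds.

*The estimates.* Let $j$ belong to group $h$, whose seed is $\omega(h,\tau_{-h})=(\sigma^1,\dots,\sigma^P)$. Find the first $t$ such that
$$\|V(\sigma^t)-\sigma^t_jy_j\|_2\le3qw\sqrt l,$$
and put $E_j=\sigma^t_jV(\sigma^t)$. If there is no such $t$, put $E_j=y_j$.

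Neither the seed nor the test involves $y_j$, and $y_j$ has coefficient 1 in $E_j$. Hence $c_0-E_j$ does not depend on $y_j$. Let $c_j$ be this vector with each coordinate rounded down to a multiple of $qw$. This gives property 1. Property 2 follows from $\|E_j\|_2\le4qw\sqrt l$ and $\|E_j\|_\infty\le qw^2$.

*Counting.* If the seed of a group contains a good vector, then by (5) every member stops at some $t\le T$. The vectors $E_j$ of that group then take at most $2T$ values. Otherwise they take at most $P=T$ values.

By (6), at most $6N$ of the vectors $c_1,\dots,c_G$ are distinct. Given $c_0$, each has at most $23^l$ possible values, by (2) with $r=5$. The number of descriptors is therefore at most
$$(qG)^l\,23^{6Nl}\,(6N)^G .$$
Since $6\log23<28$, property 3 holds for large $l$ as soon as $\log(qG)+28<4G/P$. Both requirements on $G$ hold above a threshold polynomial in $w$ and $\log q$. ∎

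### C. Proof of the achievability part of Theorem 1

Set
$$w=\lceil128\sqrt\mu\,\rceil,\qquad\rho=\frac{\log(44qw)}m .$$
Since $\log x\le2\sqrt x$, we have $q^2w^2\ge2qm/\log(qm)\ge\sqrt{qm}$. Therefore
$$\frac{2^{12}}{w^2}\le\frac{\log(qm)}{4m}\le\frac{\log(qw)}m<\rho. \tag{7}$$
Fix a prime $p>\max\{G_0,4qw^2,100\}$ and let $n=p^{2k}$. We take $k$ large, and then $l$ large.

**The placement.** Identify the workers with the elements $\theta$ of $\mathbb F=\mathbb F_n$, which are also their evaluation points. Let $\mathbb K=\mathbb F_{p^2}$, and let $\operatorname{Tr}(x)=\sum_{i<k}x^{p^{2i}}$ be the trace onto $\mathbb K$. Fix distinct nonsquares $v_1,\dots,v_p\in\mathbb K$. Choose $n/p^3$ elements $\beta\in\mathbb F$ that are pairwise linearly independent over $\mathbb K$.

Partition the subsets into $n/p$ blocks of size $p$, indexed by the pairs $a=(\beta,\gamma)$ with $\gamma\in\mathbb K$. Put $\ell_a(\theta)=\operatorname{Tr}(\beta\theta)+\gamma$.

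- If $\ell_a(\theta)$ is a nonzero square, worker $\theta$ holds all of block $a$. It has *role 0* in $a$.
- If $\ell_a(\theta)=v_j$, it holds all of block $a$ except the $j$th subset. It has *role $j$* in $a$.
- Otherwise it holds nothing from $a$.

Every value of $\ell_a$ is taken by $n/p^2$ workers. For fixed $\theta$ and $\beta$, every value occurs for exactly one $\gamma$. So every subset is held by $d$ workers and every worker holds $d$ subsets, where
$$d=\Big(\frac{p^2-1}2+p-1\Big)\frac n{p^2}\le\Big(\frac12+\frac1p\Big)n .$$

**Claim 1.** *For every set $S$ of $s$ stragglers there is a block $a^*=a^*(S)$ such that every other block has at least $n/16$ survivors of role 0.*

*Proof.* Let $\chi$ be the quadratic character of $\mathbb K$, with $\chi(0)=0$, and let $\chi_a=\chi\circ\ell_a$. Use the inner product given by the uniform probability measure on $\mathbb F$.

Each $\chi_a$ has mean zero. Functions with different $\beta$ are orthogonal, because the two traces are independent and uniform. For a fixed $\beta$, the Gram matrix is $I-J/p^2$, where $J$ is the all-ones matrix. This follows from the identity $\sum_v\chi(v)\chi(v+u)=-1$ for $u\ne0$.

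The full Gram matrix thus has norm at most 1, so
$$\sum_a\langle1_S,\chi_a\rangle^2\le\|1_S-s/n\|^2\le\tfrac14 .$$
Let $a^*$ maximize $\langle1_S,\chi_a\rangle$. Every other block has $\langle1_S,\chi_a\rangle\le1/\sqrt8$. Its number of stragglers of role 0 is at most $\sum_{\theta\in S}(1+\chi_a(\theta))/2$. Its number of survivors of role 0 is therefore at least
$$n\Big(\frac12-\frac1{2p^2}\Big)-\frac s2-\frac n{2\sqrt8}\ge\frac n{16}.\qquad∎$$

**Claim 2.** *For large $k$, the $L$ components of $\Phi$ always lie in a fixed $\mathbb F$-space $\mathcal V$ of dimension at most $n/64$. This space does not depend on $M$.*

*Proof.* The polynomial $\ell_a(x)-v$ has degree $n/p^2$ and that many roots in $\mathbb F$. Hence each $\pi_j$ is a constant times a product of at most $p^2$ such polynomials. Each factor involves only the $k+1$ monomials $1,x,x^{p^2},\dots,x^{p^{2k-2}}$. All the polynomials $\pi_jr_j$ together therefore involve at most $m(k+1)^{p^2}$ monomials, which is $o(n)$. ∎

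**The messages.** Let $\delta_a=(c_{a,0},\dots,c_{a,p})$ be the descriptor of block $a$ from Lemma 2. Put
$$L=\Big\lceil\frac{\rho l}{\log n}\Big\rceil,\qquad L_1=\Big\lceil\frac{2^{10}pl}{n\log n}\Big\rceil,\qquad L_2=\Big\lceil\frac{l\log(2qp)}{\sqrt n\log n}\Big\rceil .$$

Encode $\delta_a$ injectively as a polynomial $\varphi_a$ of degree less than $n/32$ with coefficients in $\mathbb F^{L_1}$. All possible vectors $c_{a,j}$ lie in a set of size at most $(2qp)^l$. Encode each such vector $c$ injectively as a polynomial $\psi[c]$ of degree less than $\sqrt n$ with coefficients in $\mathbb F^{L_2}$.

For matrices $A_{\theta,a}\in\mathbb F^{L\times L_1}$ to be chosen below, worker $\theta$ sends the two vectors
$$
\Phi(\theta)+\sum_{a:\ \theta\text{ has role }0\text{ in }a}A_{\theta,a}\,\varphi_a(\theta), \tag{8}
$$
$$
\sum_{(a,j):\ \theta\text{ has role }j\text{ in }a}\psi[c_{a,j}](\theta). \tag{9}
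$$
The sum (9) includes $j=0$. By property 1 of Lemma 2, the worker can compute both vectors.

As $l\to\infty$, the rate tends to $\rho+\log(2qp)/\sqrt n$, which is less than $\log(45qw)/m$ for large $k$. Since $w\le129\sqrt{1+\mu}$ and $45\cdot129<2^{13}$, this gives the claimed overhead. It remains to choose the matrices so that the scheme is correct.

**Step 1: all descriptors but one agree.** Choose the $A_{\theta,a}$ independently and uniformly. Fix $S$, a difference $\Phi-\Phi'\in\mathcal V^L$, and two tuples of descriptors that differ at some block $b\ne a^*$.

By Claim 1, at least $n/32$ survivors $\theta$ have role 0 in $b$ and satisfy $\varphi_b(\theta)\ne\varphi'_b(\theta)$. At these workers, the differences of (8) are independent and uniform. They all vanish with probability at most $n^{-nL/32}$.

By Claim 2 and Lemma 2, the union bound over all the choices is at most
$$2^n\cdot n^{nL/64}\cdot2^{64nl/w^2}\cdot n^{-nL/32}\le2^{\,n-nl(\rho-2^{12}/w^2)/64}.$$
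By (7), this is less than 1 for large $l$. We can therefore fix the $A_{\theta,a}$ so that, for every $S$ and every $M$, confusable inputs have $\delta_a=\delta'_a$ for all $a\ne a^*$. In particular,
$$g-g'=c_{a^*,0}-c'_{a^*,0}.$$

**Step 2: one estimate agrees.** In the difference of (9), only block $a^*$ remains. If at least $\sqrt n$ survivors have role $j$ in $a^*$, interpolation gives $c_{a^*,j}=c'_{a^*,j}$. If this happens for $j=0$, then $g=g'$.

We may thus assume that fewer than $\sqrt n$ survivors have role 0 in $a^*$. Exactly $d+n/p^2$ workers have a role in $a^*$, so at least $n/p^2$ of them survive. For large $k$ we have $n/p^2\ge(p+1)\sqrt n$. Hence some role $j\ge1$ has at least $\sqrt n$ survivors. Property 2 of Lemma 2 gives
$$g-g'\in\mathcal E_w,\qquad\|g-g'\|_\infty\le4qw^2<p. \tag{10}$$

**Step 3: the sums agree.** By (8), $\Phi-\Phi'$ vanishes at every survivor that does not have role 0 in $a^*$. At each of the fewer than $\sqrt n$ remaining survivors, its value lies in the column space of $A_{\theta,a^*}$.

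By (4), $M(g-g')$ therefore lies in a subspace $U_S\subseteq\mathbb F^{mL}$ of dimension at most $L_1\sqrt n$. This subspace depends on $S$ and the $A_{\theta,a}$, but not on $M$.

Now choose $M$ uniformly. A nonzero vector $v$ satisfying (10) is nonzero modulo $p$, so $Mv$ is uniform. By (3), the probability that $Mv\in U_S$ for some such $v$ and some $S$ of the kind under consideration is at most
$$2^n(43qw)^l\,n^{L_1\sqrt n-mL}\le2^n\,n^{\sqrt n}\Big(\frac{43}{44}\,2^{2^{10}p/\sqrt n}\Big)^l .$$
For large $k$ and then large $l$, this is less than 1. So for some $M$, all confusable inputs have $g=g'$. ∎

## IV. Proof of Theorem 2

Here the descriptors are sent separately from the polynomial code. We use the following lemma, which is needed again in Section V.

Suppose the subsets are partitioned into blocks, and each block has a descriptor: a function of its gradients that takes at most $2^{\eta l}$ values. Suppose each worker has a *view* of each block. A view is a function of the descriptor, possibly constant, that the worker can compute. A worker *sees a difference* between two inputs if one of its views differs.

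**Lemma 3.** *For every $\tau>0$ there is an encoding with $2\eta l/\tau+O_{n,\tau}(1)$ bits per worker with the following property. If the descriptors of two confusable inputs differ exactly on a set $\mathcal B\ne\emptyset$ of blocks, then fewer than $\tau|\mathcal B|$ survivors see a difference.*

*Proof.* Let $L=\lceil(2\eta l+2n+1)/\tau\rceil$. Each worker applies an independent random function with values in $\mathbb F_2^L$ to each of its views, and sends the sum.

Fix $\mathcal F$, $\mathcal B$, and the two tuples of descriptors on $\mathcal B$. These determine the differences of the messages, which are independent and uniform at the workers that see a difference. If at least $\tau|\mathcal B|$ survivors do so, all the differences on $\mathcal F$ vanish with probability at most $2^{-L\tau|\mathcal B|}$.

There are at most $2^{2\eta l|\mathcal B|}$ pairs of tuples and at most $4^n$ pairs $(\mathcal F,\mathcal B)$. The union bound is at most $1/2$. ∎

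**The placement.** Let $w=\lceil\sqrt{512m}\,\rceil$, let $G=G_0$ be as in Lemma 2, and let $h=5G$. Choose $C$ so that $d\ge10^4G^4$. Define the *holes*
$$o_\nu=\lceil d/4\rceil+4G(\nu+2h\nu^2),\qquad\nu=1,\dots,h.$$
They lie in $[d/4,d/2]$. Worker $i$ holds the subsets $i+o \pmod n$, where $o\in\{0,\dots,d+h-1\}$ is not a hole. This placement is regular.

The differences $o_\nu-o_{\nu'}$ with $\nu\ne\nu'$ are distinct multiples of $4G$. Indeed, after division by $4G$, the residue modulo $2h$ determines $\nu-\nu'$, and then $\nu+\nu'$ is determined too.

Cut $\mathbb Z_n$ into consecutive blocks with sizes between $G$ and $2G$. Let $u_a$ be the first element of block $a$. The *offset* of $a$ at worker $i$ is $u_a-i\bmod n$. Put $\Lambda=d+3G$, and say that $i$ *covers* $a$ if this offset is less than $\Lambda$.

A worker that covers $a$ either holds all of $a$ or lacks exactly one subset $j$ of it. Its view is $\delta_a$ in the first case and $c_{a,j}$ in the second. All other views are constant. We need two facts.

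- **(H1)** At most $2Gh\le d/32$ workers have a hole in a given block.
- **(H2)** At most $2G$ workers have holes in both of two given blocks $a\ne b$.

For (H2), the difference of the two holes must lie in the cyclic interval $b-a$, which has fewer than $4G$ elements. This determines the pair of holes, and leaves at most $2G$ choices for the worker.

**Claim 3.** *If $|\mathcal B|\ge2$, then at least $G|\mathcal B|/4$ survivors cover and entirely hold some block of $\mathcal B$.*

*Proof.* Call such a worker *useful*, whether or not it survives. For $a\in\mathcal B$, let $\gamma_a\ge G$ be the cyclic distance from $u_a$ to the start of the next block of $\mathcal B$. Let $I_a$ be the set of workers at which $a$ has offset in $[\Lambda-\min(\gamma_a,\Lambda),\,\Lambda-1]$. These sets are disjoint.

If $\gamma_a\le d/8$, all these offsets exceed $d/2$, so every worker in $I_a$ holds $a$ entirely. If $\gamma_a>d/8$, all but at most $d/32\le|I_a|/4$ of them do, by (H1). In both cases, $I_a$ contains at least $\max\{G,\frac34|I_a|\}$ useful workers.

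If every $\gamma_a\le\Lambda$, the sets $I_a$ partition the workers. Then at least $3n/4-s\ge n/4\ge G|\mathcal B|/4$ useful workers survive.

Otherwise $|I_a|=\Lambda$ for some $a$. Let $b$ precede $a$ in $\mathcal B$. We show that $I_a\cup I_b$ contains at least $\Lambda-G$ useful workers.

- If $\gamma_b>d/8$, it contains at least $\Lambda-d/32+3d/32$ of them.
- If $\gamma_b\le d/8$, consider a worker in $I_a$ with a hole in $a$. The offset of $a$ at this worker is at least $d/4-2G\ge\gamma_b$, so the worker also covers $b$. By (H2), all but $2G$ workers of $I_a$ are useful, and $I_b$ supplies $G$ more.

Adding the other blocks gives at least $\Lambda-G+(|\mathcal B|-2)G=d+G|\mathcal B|$ useful workers. Fewer than $d$ of them are stragglers. ∎

**The messages.** Each worker sends the message of Lemma 3 with $\eta=64G/w^2$ and $\tau=G/4$. It also sends the message of Lemma 1 for $\mathcal E_w$.

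Consider two confusable inputs. By Claim 3 and Lemma 3, their descriptors differ in at most one block. If they differ in none, then $g=g'$.

Suppose they differ in block $a$. At least $\Lambda-s\ge3G$ survivors cover $a$. If $c_{a,j}\ne c'_{a,j}$ for every $j\ge1$, all these survivors would see a difference, contrary to Lemma 3. So $c_{a,j}=c'_{a,j}$ for some $j$. Lemma 2 gives $g-g'\in\mathcal E_w$, and Lemma 1 gives $g=g'$.

Finally, $w\le24\sqrt m$, so
$$mR(\mathcal P)\le\log(43qw)+\frac{512m}{w^2}\le\log q+\tfrac12\log m+12.\qquad∎$$

## V. Analysis of the cyclic placement

We prove Theorem 3. Write $\lambda=\log(qm)\ge1$.

*Lower bound.* Let $u=\lceil\mu\rceil\le m$. Take $u$ consecutive subsets and set all other gradients to zero. These subsets are held by $d+u-1$ workers. Let $s$ of them straggle. The remaining $m+u-1$ must distinguish at least $(qu/2)^l$ sums. Hence
$$mR\ge\Big(1-\frac{u-1}m\Big)\log\frac{qu}2\ge\log(qu)-2,$$
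because $(u-1)/m\le1/\lambda$ and $0\le\log(qu/2)\le\lambda$. Since $u\ge(1+\mu)/2$, the bound follows.

For the upper bound, put $w=\lceil m\lambda\rceil$ and consider two cases.

*Large load: $d\ge3w$.* Use consecutive blocks with sizes between $w$ and $2w$. The descriptor of a block is its sum. Put $\Lambda=d-2w+1\ge w$. A worker at which a block has offset less than $\Lambda$ holds the whole block, and its view is the sum. All other views are constant.

Define $\gamma_a$ and $I_a$ as in Claim 3. The sets $I_a$, $a\in\mathcal B$, either partition the workers or together contain at least $\Lambda+(|\mathcal B|-1)w$ of them. The number of survivors that see a difference is accordingly at least $n/2$ or at least $(|\mathcal B|-3)w$. For $|\mathcal B|\ge6$, both numbers are at least $w|\mathcal B|/2$.

Apply Lemma 3 with $\eta=\log(2qw)$ and $\tau=w/2$. Confusable inputs then differ in at most five block sums. So $g-g'$ lies in a fixed cube with at most $(20qw)^l$ integer points. Adding the message of Lemma 1 for this cube gives
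$$mR\le\log(20qw)+\frac{4m\log(2qw)}w\le\log(40qm\lambda)+16 .$$

*Small load: $d<3w$.* Let $t=\lceil\lambda\rceil$. Use consecutive blocks with sizes between $td$ and $2td$, or a single block if $n<td$. Send each block sum separately by Lemma 1. The set of differences has size at most $(4qtd)^l\le(48qm\lambda^2)^l$.

A block of size $z$ involves fewer than $z+d$ workers, so an average worker takes part in at most $1+1/t$ blocks. To equalize the message lengths, apply the $n$ rotations of this scheme to $n$ equal sets of coordinates. Then
$$mR\le(1+1/t)\log(48qm\lambda^2)\le\log(qm\lambda^2)+14 .$$

In both cases $\Delta\le\log m+2\log\lambda+22$. ∎

## Appendix A: Converse proof of Theorem 1

**Claim 4.** *Let $X$ be uniform on $\{0,\dots,q-1\}^l$ and independent of a finitely supported pair $(Y,U)$ with $Y\in\mathbb Z^l$. Then $Z=X+Y$ satisfies*
$$I(X;Z\mid U)\ge\frac{l\,q^2}{19}\,2^{-2H(Z\mid U)/l}.$$

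*Proof.* First take $l=1$ and $U$ constant. Some value $z$ has probability at least $2^{-H(Z)}$, so $\Pr(z-q<Y\le z)\ge q2^{-H(Z)}$. Let $r=\lfloor q/2\rfloor\ge q/3$. Then some interval $(a-r,a]$ contains $Y$ with probability at least $\alpha=q2^{-H(Z)}/3$.

Let $P_x$ be the law of $Y+x$, and let $P_Z$ be the law of $Z$. The probabilities of $(-\infty,a+x]$ under $P_x$ and $P_{x+r}$ differ by at least $\alpha$. Pinsker's inequality and the triangle inequality for total variation give
$$D(P_x\|P_Z)+D(P_{x+r}\|P_Z)\ge\alpha^2\log e .$$
Summing over $x=0,\dots,r-1$, we obtain
$$I(X;Z)=\frac1q\sum_xD(P_x\|P_Z)\ge\frac{\log e}{27}\,q^22^{-2H(Z)}\ge\frac{q^2}{19}\,2^{-2H(Z)} .$$

In general, the chain rule gives
$$I(X;Z\mid U)\ge\sum_{t=1}^lI(X_t;Z_t\mid Z_{<t},U).$$
The coordinate $X_t$ is independent of $(Y_t,Z_{<t},U)$, so the scalar bound applies under each conditioning. The claim follows from the convexity of $h\mapsto2^{-2h}$ and the identity $\sum_tH(Z_t\mid Z_{<t},U)=H(Z\mid U)$. ∎

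Take a scheme of rate $R$, and let the partial gradients be independent and uniform. Suppose subset $j$ is held by $r_j$ workers. Then $r_j>s$ and $\frac1n\sum_j(r_j-s)\le m$.

Let $U_j$ be the messages of the workers that lack subset $j$. Together with any $r_j-s$ further messages, $U_j$ determines $g$. Also, $U_j$ is a function of the other gradients. Hence
$$l\log q\le H(g\mid U_j)\le(r_j-s)Rl .$$
Averaging over $j$ shows that $\Delta:=mR-\log q\ge0$.

The tuple $f=(f_1,\dots,f_n)$ determines both $g$ and $U_j$. By the independence of the gradients, Claim 4 and convexity,
$$nRl\ge H(f)\ge\sum_jI(g_j;f)\ge\sum_jI(g_j;g\mid U_j)\ge\frac{nlq^2}{19}\,2^{-2mR}.$$
That is, $19\cdot2^{2\Delta}\ge1/R$.

If $\Delta\le\log m$, then $R\le1/\mu$, so $19\cdot2^{2\Delta}\ge\mu$. If $\Delta>\log m$, the same inequality holds because $\mu\le m$. Adding $2^{2\Delta}\ge1$ gives $20\cdot2^{2\Delta}\ge1+\mu$, which proves the converse. ∎

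## Appendix B: Comparison with the results in [14]

The key lemma of [14] says that if a bit is read by $r$ of the Boolean functions, then the outputs of all the functions reveal $2^{-O(r)}$ bits about it. Summing this over the variables, as we did above, is their argument.

Our setting needs more. Each subset is read by about $d$ workers, each message covers many coordinates at a fraction of a bit per coordinate, and the alphabet has $q$ levels. Claim 4 handles this, and the stragglers let us replace $d$ by $m$. Theorem 1 shows that the resulting bound on the overhead is tight up to an additive constant.

In the model of [14] itself, which has one coordinate and no stragglers, a direct count gives the sharp constant.

**Proposition 1.** *If $N$ Boolean functions, each reading at most $d\ge2$ of the bits $x_1,\dots,x_n$, determine $\sum_jx_j$, then*
$$N\ge\frac nd(\log d-\log\log d).$$

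*Proof.* Let $r_j$ of the functions read $x_j$. Let $T_j$ be the set of output strings produced by inputs with $x_1=\dots=x_j=0$. Partition $T_{j-1}$ according to the outputs of the functions that do not read $x_j$. Each class has at most $2^{r_j}$ strings.

In each class, take a string with the largest decoded sum. It is not in $T_j$. Otherwise, changing $x_j$ from 0 to 1 would give a string in the same class with a larger sum. Hence $|T_j|\le(1-2^{-r_j})|T_{j-1}|$.

Since $|T_0|\le2^N$ and $|T_n|=1$, we get
$$N\ge\sum_j2^{-r_j}\ge n2^{-Nd/n}.$$
So $y=Nd/n$ satisfies $y2^y\ge d$, which implies $y\ge\log d-\log\log d$. ∎

Sending the sums of disjoint blocks uses $\lceil n/d\rceil\lceil\log(d+1)\rceil$ functions. The minimum is therefore $(1+o(1))\frac nd\log d$ when $d\to\infty$ and $d=o(n)$.
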